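\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\pred}{\mathrm{pred}}

\begin{document}

\title{Dimension Barriers for Nonconvex Robust Losses in Noisy-Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Robust losses are usually justified by showing that their global minimizer
predicts the clean class whenever that class is the most probable label.
Training, however, is local, and it acts on a feature vector whose dimension $d$
may be far below the number of classes $K$. Convex losses need $d\ge K-1$. In
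this paper, we ask whether nonconvex losses escape this barrier. We study the
population risk of one freely optimized feature vector under worst-case label
noise. For every real-analytic loss with bounded minimizers, we prove that if all
second-order stationary points predict the clean class, then $d\ge(K-1)/2$. We
then consider noise under which the clean label has probability at least $p$ and
is at least twice as likely as any other label. For smooth losses whose
approximate second-order stationary points are correct, with parameters
polynomial in $K$, the required dimension is $1/p$ up to logarithmic factors. A
quadratic base function attains this order, whereas cross-entropy with a linear
head needs order $\min\{K,p^{-2}\}$. Finally, if the loss need only be continuous
and coercive, with correct minimizers and connected sublevel sets, the least
dimension is exactly three for every $K\ge5$.
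\end{abstract}}

\maketitle

\section{Introduction}
\IEEEPARstart{L}{arge} classifiers are routinely trained on labels that contain
errors, and changing the loss is among the simplest remedies. Symmetric
losses~\cite{ghosh} and asymmetric losses~\cite{zhou} come with a guarantee: if
the clean class is the most probable label of each input, the minimizer of the
noisy risk predicts it. Such losses can be difficult to
optimize~\cite{gce,apl}, so much of the field aims to combine this guarantee with
reliable training. Recently, Hu and Ma~\cite{huma} generated large families of
robust losses from univariate base functions, by Target Separation and Binary
Reduction. They motivate the second construction geometrically. A feature that
moves between two classes may have to pass irrelevant classes, which then act as
gatekeepers.

These guarantees make two idealizations. They allow every probability vector as
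an output, and they assume that a global minimum is found. In a network, the
output is a function of a $d$-dimensional feature, and $d\ll K$ is common when
there are many classes~\cite{bottleneck}. Either idealization can be dropped
alone. With $d=K-1$, regularized cross-entropy is convex and its minimizer
predicts the most probable label. With global optimization, $d=1$ is enough,
because the classes can be placed along a line. We study what happens when both
are dropped.

For convex losses, the answer is a theorem of Ramaswamy and
Agarwal~\cite{ccdim}: $K-1$ dimensions are necessary. The argument changes the
label distribution while keeping the gradient zero at a fixed feature. It does
not settle the nonconvex case, which includes most robust losses, because the
stationary point may turn into a saddle that local search escapes. The Hessian
has about $d^2/2$ entries with which to detect the change. Counting equations
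therefore leaves open that about $\sqrt{2K}$ dimensions suffice. We show that for
analytic losses they do not. Our contributions are the following.

\begin{itemize}
\item We prove that a real-analytic loss with bounded minimizers needs
$d\ge(K-1)/2$ if all its second-order stationary points are to be correct under
all clean-label-dominant noise. No form of the loss or of the classification head
is assumed. The bound extends to general cost matrices.

\item When the clean label has probability at least $p$ and dominates by a factor
of two, we determine the dimension required by polynomially conditioned smooth
losses, up to logarithmic factors. It is $1/p$. A quadratic base function with a
linear head attains it, and cross-entropy with a linear head needs order
$\min\{K,p^{-2}\}$.

\item We determine when continuous coercive losses can avoid barriers between
classes altogether. The least dimension is one for $K=2$, two for $K\in\{3,4\}$,
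and three for $K\ge5$.
\end{itemize}

As in the theory of asymmetric losses, we work with population risks and
worst-case noise. Our lower bounds produce incorrect stationary points. They do
not say how often a particular training run reaches one. After reviewing earlier
work, we fix the model, state the results and discuss them. All proofs are in the
Appendix.

\section{Related Work}
Research on robust losses has produced conditions on global
minimizers~\cite{ghosh,zhou} and many constructions that meet or relax
them~\cite{gce,apl,paquin,huma}. These analyses do not restrict the feature
dimension.

A second line of work studies the dimension of convex surrogates. Besides the
bound $K-1$~\cite{ccdim} and its generalizations~\cite{ffw}, it shows that
$\lceil\log_2K\rceil$ dimensions suffice when one label has probability above
$1/2$~\cite{abstain}, and it gives further trade-offs under low
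noise~\cite{nueve}. Lower bounds for identifiable properties~\cite{fk} do not
need convexity, but they rest on a first-order condition. We know of no earlier
bound of order $K$ for losses that are allowed incorrect saddle points.

Our notions of trainability are standard. Perturbed gradient methods find
approximate second-order stationary points~\cite{ge,jin}, and connected sublevel
sets express the absence of bad valleys~\cite{fb}. Treating features as free
variables is also common in the study of neural collapse~\cite{zhu}.

Several ideas come from other fields. The equation count mentioned above is
Kuiper's argument for tight immersions~\cite{kuiper}. Our three-dimensional loss
follows Banchoff's observation that polyhedra evade that count~\cite{banchoff}.
The main lower bound uses the valuation inequality of o-minimal
geometry~\cite{dmm,vdd2}. Our upper bounds combine the landscape of principal
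component analysis~\cite{baldi} and the count-min estimator~\cite{cm} with
standard matrices from compressed sensing~\cite{fr}. The bound for cross-entropy
adapts the lower bound for deterministic frequency
estimation~\cite{ganguly,nnw}.

\section{Preliminaries}

\subsection{Problem Definition}
A network maps an input to a feature $h\in\R^d$. A head turns $h$ into class
scores, and a loss compares the scores with a label $y\in[K]$. We write
$\ell(h,y)$ for the composition of the head and the loss, including any penalty
on $h$. The predicted class is $\pred(h)$, where $\pred:\R^d\to[K]$ is arbitrary.
A lower bound on $d$ thus covers all heads and all decision rules.

The noisy label of an input has a distribution $w$ in the probability simplex
$\Delta_K$. Under instance-dependent noise, $w$ varies with the input.

\begin{definition}[Noise Families]
Let $\W$ be the set of $w\in\Delta_K$ with a unique largest entry. Its index
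$t(w)$ is the clean class. For $1/K\le p\le1/2$, let $\W_p$ be the set of
$w\in\W$ with
\[
w_{t(w)}\ge p,\qquad w_{t(w)}\ge2w_i\quad\text{for all }i\ne t(w).
\]
\end{definition}

The family $\W$ is the clean-label-dominant noise of~\cite{zhou,huma}.

\subsection{Noise Risk}
The risk of a feature under the label distribution $w$ is
\[
R_w(h)=\sum_{i=1}^Kw_i\,\ell(h,i).
\]
We call $\ell$ \emph{confined} on a family, with radius $\varrho$, if for each
$w$ in the family $R_w$ has a global minimizer of norm less than $\varrho$. A
continuous loss that is bounded below becomes confined when a penalty
$\lambda\|h\|^2$ with $\lambda>0$ is added. Some such condition is needed, since
a risk without stationary points has no incorrect ones.

For $\varepsilon\ge0$, a point $h$ is \emph{$\varepsilon$-stationary} for a $C^2$
function $R$ if
\[
\|\nabla R(h)\|\le\varepsilon,\qquad \nabla^2R(h)\succeq-\varepsilon I.
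\]

\subsection{Levels of Noise Tolerance}
\begin{definition}[Tolerance]
Fix a noise family. A loss is \emph{tolerant} if, for each $w$ in the family,
$R_w$ has global minimizers and all of them predict $t(w)$. A tolerant $C^2$ loss
is \emph{$\varepsilon$-locally tolerant} if every $\varepsilon$-stationary point
of each $R_w$ predicts $t(w)$. For $\varepsilon=0$ we say \emph{locally
tolerant}. A tolerant loss is \emph{barrier-free} if all sublevel sets of each
$R_w$ are connected.
\end{definition}

Local tolerance is a mild form of the strict saddle property. It permits
incorrect saddles that have a direction of negative curvature. It also permits
non-global minima that predict correctly.

\section{Methodology}

\subsection{Method Overview}
Table~\ref{tab} summarizes the results. The two main lower bounds use the fact
that, at a fixed feature, the gradient and the Hessian of $R_w$ are linear in
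$w$. We start at or near a minimizer for one label distribution. We then change
the clean class without creating a gradient or a direction of negative curvature.
The difficulty lies in choosing the starting distribution. For analytic losses,
we separate the labels by gaps of widely different orders of magnitude. For
smooth losses, we use many random patterns and an entropy argument.

\begin{table}[t]
\centering
\caption{Feature dimension needed for noise tolerance. Losses in the first two
rows are confined. The second row assumes $\Lambda\varrho/\varepsilon\le
K^{O(1)}$, and $\tilde\Theta$ hides factors of $\log K$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Loss & Noise & Dimension\\
\midrule
Analytic, locally tolerant & $\W$ & $\frac{K-1}{2}$ to $K-1$\\
Smooth, $\varepsilon$-locally tolerant & $\W_p$ & $\tilde\Theta(1/p)$\\
Cross-entropy, linear head & $\W_p$ & $\Omega(\min\{K,p^{-2}\})$\\
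Coercive, barrier-free, $K\ge5$ & $\W$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Analytic Losses}
We begin with a statement about linear families of analytic functions. It says
that second-order stationarity in $d$ variables cannot certify the signs of more
than $2d$ parameters.

\begin{lemma}\label{lem:sign}
Let $\varphi_0,\dots,\varphi_n$ be real-analytic on $\R^d$, with $n>2d$, and put
$R(x,h)=\varphi_0(h)+\sum_{j=1}^nx_j\varphi_j(h)$. Suppose that $R(x,\cdot)$ has
a global minimizer of norm less than $\varrho$ for all $x\in(0,\infty)^n$ near
$0$. Then for every $\eta>0$ there are $h\in\R^d$ and $x,x'\in\R^n$ such that:

(1) $0<x_1<\eta$, and $0<x_{j+1}<\eta x_j$ for $j<n$;

(2) $\bigl||x'_j|-x_j\bigr|\le\eta x_j$ for all $j$, and some $x'_j$ is negative;

(3) $h$ is a global minimizer of $R(x,\cdot)$ and is $0$-stationary for
$R(x',\cdot)$.
\end{lemma}

The number $2d$ has two sources. The position of $h$ can record at most $d$
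independent orders of magnitude. The determinant of the Hessian has degree at
most $d$ in $x$, so its leading term involves at most $d$ further parameters. The
threshold in the lemma is sharp. For
$R=-\sum_{k\le d}(x_{2k-1}\cos h_k+x_{2k}\sin h_k)$, a $0$-stationary point
determines the signs of all $2d$ parameters when they are nonzero.

Taking the parameters to be the gaps between label probabilities gives our main
result.

\begin{theorem}\label{thm:main}
Let each $\ell(\cdot,y)$ be real-analytic on $\R^d$. If $\ell$ is confined and
locally tolerant on $\W$, then
\[
d\ge\frac{K-1}{2}.
\]
Such a loss exists for $d=K-1$.
\end{theorem}

Theorem~\ref{thm:main} shows that, among analytic losses, giving up convexity
saves at most a factor of two. It applies to the losses BEF and BQF
of~\cite{huma}, with any analytic softmax head and a penalty $\lambda\|h\|^2$. It
applies equally to any other base functions that are analytic on $[0,1]$, any
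separation coefficient and any mixture of the two constructions. The guarantees
of~\cite{huma} are not contradicted, since they concern global minimizers over
all probability vectors.

The same lemma handles other prediction tasks. Consider finitely many decisions
with distinct cost vectors in $\R^K$. Let $\mathcal Q_t\subset\Delta_K$ be the
polytope of label distributions for which decision $t$ has the least expected
cost. Here $\pred$ takes decisions as values.

\begin{corollary}\label{cor:cost}
Suppose that some $\mathcal Q_t$ has full dimension and has a face of codimension
$n$ that meets the interior of $\Delta_K$. Let $\ell$ be real-analytic and
confined on $\Delta_K$. If every $0$-stationary point of every $R_w$ yields an
optimal decision, then $d\ge n/2$.
\end{corollary}

For convex losses, the corresponding bound is $d\ge n$~\cite{ccdim}.

\subsection{Smooth Losses under Bounded Noise}
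Theorem~\ref{thm:main} uses nearly uniform labels and exact stationarity. We next
let the clean label dominate by a constant factor, replace analyticity by
smoothness, and account for the finite accuracy of optimization. Hessians are
measured in operator norm.

\begin{theorem}\label{thm:smooth}
Let $\ell$ be $C^2$ and confined on $\W_p$ with radius $\varrho$. Suppose that
the gradient and the Hessian of each $\ell(\cdot,y)$ are $\Lambda$-Lipschitz on
$\{\|h\|\le\varrho\}$. If $\ell$ is $\varepsilon$-locally tolerant on $\W_p$ for
some $\varepsilon>0$, then
\[
\frac1p\le C\,d\,\log\Bigl(2+\frac{\Lambda\varrho}{\varepsilon}\Bigr),
\]
where $C$ is an absolute constant.
\end{theorem}

Theorem~\ref{thm:smooth} can be read as a statement about plateaus. If
$2Cpd\le1$, some $w\in\W_p$ has a misclassified feature at which both the
gradient and the negative curvature are at most
$\Lambda\varrho\,e^{-1/(2Cpd)}$. For $p=1/K$, the plateau is exponentially flat
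in $K/d$.

\subsection{Instantiation of Robust Losses}
Two simple losses match Theorem~\ref{thm:smooth} up to logarithmic factors. The
first applies a univariate base function to the logit of the observed label. The
second is convex and uses a head that takes minima.

\begin{theorem}\label{thm:upper}
For some $d=O(p^{-1}\log K)$, the following hold.

(1) There are unit vectors $v_1,\dots,v_K\in\R^d$ such that
\[
\ell(h,y)=-\tfrac12\langle v_y,h\rangle^2+\tfrac14\|h\|^4,
\]
with $\pred(h)=\arg\max_i|\langle v_i,h\rangle|$, is $\varepsilon$-locally
tolerant on $\W_p$ for $\varepsilon=p^{3/2}/100$. It satisfies the assumptions of
Theorem~\ref{thm:smooth} with $\varrho=2$ and $\Lambda=13$.

(2) There are sets $N_1,\dots,N_K\subset[d]$ such that the convex loss
\[
\ell(h,y)=-\min_{b\in N_y}h_b+\tfrac12\|h\|^2,
\]
with $\pred(h)=\arg\max_i\min_{b\in N_i}h_b$, is tolerant on $\W_p$.
\end{theorem}

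By part (1), no polynomially conditioned smooth loss improves on the quadratic
base function by more than logarithmic factors. By part (2), nonconvexity again
saves little. The choice of loss still matters, as the next result shows.

\begin{theorem}\label{thm:ce}
Let $\ell(h,y)=\Psi(h)-\langle v_y,h\rangle-b_y$, where $\Psi$ is arbitrary. If
$\ell$ is tolerant on $\W_p$, then
\[
d+1>\tfrac1{200}\min\{K,\lfloor p^{-2}\rfloor\}.
\]
\end{theorem}

With an affine head, this form includes cross-entropy, label smoothing and every
target-separated loss with base function $-\log$. When $K\ge p^{-2}$, these
losses need dimension quadratic in $1/p$.

\subsection{Gatekeepers}
Finally, we ask when other classes must create an actual barrier in the risk. We
call a loss \emph{coercive} if each $\ell(\cdot,y)$ is continuous and tends to
infinity with $\|h\|$.

\begin{theorem}\label{thm:three}
The least $d$ for which a coercive loss can be barrier-free on $\W$ is $1$ for
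$K=2$, is $2$ for $K\in\{3,4\}$, and is $3$ for every $K\ge5$.
\end{theorem}

The construction gives each pair of classes a private segment, along which only
these two classes are compared. It is a geometric form of binary reduction.
Gatekeepers are thus forced in the plane once $K\ge5$, and can be avoided in
three dimensions. By Theorem~\ref{thm:main}, the costly requirement for an
analytic loss is that its gradient or Hessian always reveal a way out of a wrong
class.

\section{Conclusion}
We have shown that the dimension barrier for convex losses extends, within a
factor of two, to confined analytic losses whose second-order stationary points
are correct. For bounded noise and polynomially conditioned smooth losses, we
found the required dimension up to logarithmic factors, and a base function that
attains it. The factor of two and the logarithmic factors remain open. We have
also not treated random noise patterns, random initialization or finite samples.

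\appendices

\section{Proof of Lemma~\ref{lem:sign}}
We work in the o-minimal structure $\R_{\rm an}$, in which analytic functions
restricted to closed balls are definable. ``Definable'' allows real parameters.
Let $\mathcal R$ be an elementary extension. A first-order statement with real
parameters holds in $\mathcal R$ if and only if it holds in $\R$.

Let $\nu$ be the natural valuation on $\mathcal R^\times$. Thus
$\nu(ab)=\nu(a)+\nu(b)$, and $\nu(a)>\nu(b)$ means that $a/b$ is infinitesimal.
Its values form a vector space over $\Q$. For a tuple $a$, let
$\R\langle a\rangle$ be the field of values of definable functions at $a$. We use
three published facts.

(F1) $\R\langle a\rangle$ is an elementary substructure of $\mathcal R$. This
follows from definable choice~\cite{vdd}.

(F2) A definable function on $\R^n$ is $C^2$ outside a closed definable set of
dimension less than $n$. If the differential of a definable $C^1$ map has rank at
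most $r$ on a definable set, the image of that set has dimension at most
$r$~\cite{vdd}.

(F3) If $a$ lies in the extension to $\mathcal R$ of a definable set of dimension
$k$, then $\nu(\R\langle a\rangle^\times)$ has dimension at most $k$ over $\Q$.
This is the valuation inequality~\cite{dmm,vdd2}.

By compactness, we can choose $\mathcal R$ to contain positive infinitesimals
$x_1,\dots,x_n$ with $x_{j+1}<x_j^k$ for all positive integers $k$. Their
valuations are linearly independent over $\Q$.

\emph{Step 1: a minimizer defined over a small field.}
The function $m(z)=\min_{\|h\|\le\varrho}R(z,h)$ is concave and definable. By
(F3), $x$ lies in no definable set of dimension less than $n$. By (F2), $m$ is
therefore $C^2$ near $x$. Put
\[
r=\operatorname{rank}\nabla^2m(x),\quad
q=\bigl(m(x)-\langle x,\nabla m(x)\rangle,\ \nabla m(x)\bigr),
\]
and let $F=\R\langle q\rangle$ and $\Gamma=\nu(F^\times)$. The differential of
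the map $x\mapsto q$ has the same rank as $\nabla^2m$. Hence (F2) and (F3) give
$\dim\Gamma\le r$.

Let $h_0$ minimize $R(x,\cdot)$ over the closed ball, with $\|h_0\|<\varrho$. The
affine function $R(\cdot,h_0)$ lies above $m$ and touches it at $x$, so
$(\varphi_0(h_0),\dots,\varphi_n(h_0))=q$. By (F1), this equation has a solution
$h\in F^d$ with $\|h\|<\varrho$. This $h$ is also a minimizer. Since
$F\subset\R\langle h\rangle$, (F3) gives $\dim\Gamma\le d$. All first and second
derivatives of the $\varphi_j$ at $h$ lie in $F$.

\emph{Step 2: the parameters that share this minimizer.}
The set $N=\{z:R(z,h)=m(z)\}$ is convex, contains $x$, and is definable over $F$.
By (F1), its affine hull $A$ is given by linear equations over $F$. For $z\in N$,
the concave function $m$ is affine on the segment from $x$ to $z$, so
$z-x\in\ker\nabla^2m(x)$. Hence $\dim A\le n-r$. The gradient $\nabla_hR(z,h)$ is
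affine in $z$ and vanishes on $N$. It therefore vanishes on $A$.

Choose a maximal set $J\subset[n]$ such that the values $\nu(x_j)$, $j\in J$, are
independent modulo $\Gamma$. Then $|J|\ge n-r$ and $|J|\ge n-d>d$. Independence
has the following consequence.

($*$) When a nonzero polynomial over $F$ is evaluated at $x_J$, its terms have
distinct valuations. In particular, one term is infinitely larger than all the
others.

By ($*$), $x_J$ satisfies no nontrivial affine equation over $F$. The projection
$A\to\mathcal R^J$ is therefore onto. It is bijective because
$\dim A\le|J|$. Thus every coordinate of $z\in A$ is an affine function of $z_J$
with coefficients in $F$.

\emph{Step 3: changing one sign.}
For $z\in A$, let $H(z)=\nabla_h^2R(z,h)$. The $k$th elementary symmetric
function of its eigenvalues is a polynomial $P_k$ in $z_J$ over $F$, of degree at
most $k$, with $P_0=1$. Take the largest $k$ for which $P_k$ is not the zero
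polynomial. Since $H(z)$ is symmetric, it has rank exactly $k$ wherever
$P_k\ne0$.

The dominant term of $P_k(x_J)$ involves at most $d<|J|$ variables. Choose
$j\in J$ that it omits. For $\theta\in[-1,1]$, let $z(\theta)\in A$ be the point
whose $J$-coordinates are those of $x$, except that $x_j$ is replaced by
$\theta x_j$. The dominant term is unchanged and no other term grows in absolute
value, so $P_k\ne0$ along this segment. A segment of symmetric matrices of
constant rank has constant signature. This holds over $\R$, and hence over
$\mathcal R$. Since $H(x)\succeq0$, the point $x'=z(-1)$ satisfies
$H(x')\succeq0$. By Step 2, it also satisfies $\nabla_hR(x',h)=0$.

We have $x'_j=-x_j<0$. Applying ($*$) to the affine formula for the $i$th
coordinate shows that $|x'_i|/x_i$ is infinitely close to $1$ for every $i$.

For each real $\eta>0$, we have now verified (1)--(3) in $\mathcal R$, with
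minimization over the closed ball. The existence of such $h,x,x'$ is a
first-order statement, so it holds in $\R$. It suffices to treat small $\eta$,
and then the minimum over the ball is global by assumption. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cost}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $n=K-1>2d$. Apply Lemma~\ref{lem:sign} with $\eta=1/3$,
$\varphi_0=\sum_i\ell(\cdot,i)$ and $\varphi_j=-\ell(\cdot,j)$. Up to a positive
factor, $R(x,\cdot)$ is the risk for the weights $(1-x_1,\dots,1-x_n,1)$. For
$x$, the unique largest weight belongs to class $K$. For $x'$, all weights are
positive and $|x'_1|>\dots>|x'_n|$. The unique largest weight therefore belongs
to the first $j$ with $x'_j<0$. The point $h$ is $0$-stationary for both risks,
and $\pred(h)$ cannot equal both $K$ and $j$.

For $d=K-1$, let $h$ range over the vectors in $\R^K$ with sum zero, and take
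$\ell(h,y)=\log\sum_ie^{h_i}-h_y+\frac12\|h\|^2$. The only stationary point of
$R_w$ satisfies $\mathrm{softmax}(h)+h=w$. Its coordinates are thus ordered as
those of $w$, and $\pred(h)=\arg\max_ih_i$ is correct.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
Extend the face to a chain $G_0\subset\dots\subset G_n=\mathcal Q_t$ of faces
with consecutive dimensions. Choose $w^k$ in the relative interior of $G_k$, with
$w^0$ in the interior of $\Delta_K$. Put $w(x)=w^0+\sum_kx_k(w^k-w^0)$. If
$n>2d$, apply Lemma~\ref{lem:sign} to $R_{w(x)}$ with a small $\eta$.

The point $w(x)$ is interior to $\mathcal Q_t$, where $t$ is the only optimal
decision. Hence $\pred(h)=t$. Now let $x'_k<0$, and take an affine function
$a\ge0$ on $\mathcal Q_t$ that vanishes there exactly on $G_{k-1}$. Then
$a(w(x'))=\sum_{j\ge k}x'_ja(w^j)$, which is negative for small $\eta$. So
$w(x')\in\Delta_K\setminus\mathcal Q_t$, although $h$ is $0$-stationary for its
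risk. This is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}
Let $m=\lfloor1/p\rfloor-1$. We use $m+1\le K$ of the classes and number them
$0,\dots,m$. For $x\in\R^m$, put
\[
S_x=6\,\ell(\cdot,0)+\sum_{i=1}^mx_i\,\ell(\cdot,i).
\]
For $x\in\{1,3\}^m$, the normalized weights lie in $\W_p$ and have clean class
$0$, because $6/(3m+6)\ge p$.

Take an $\varepsilon/(6\Lambda)$-net of the ball of radius $\varrho$, with
$n_0\le(1+12\Lambda\varrho/\varepsilon)^d$ points, and let $D=\log(2n_0^2)$. We
show that $m<576(4D+d+1)$, which implies the theorem. Assume the contrary.

\emph{Step 1: one feature serves many patterns.}
Put $\tau=\varepsilon(m+2)/2$. For each $x\in\{1,3\}^m$, the net point nearest to
a minimizer of $S_x$ in the ball is $\tau$-stationary for $S_x$. Hence one net
point $h$ is $\tau$-stationary for all $x$ in a set $X$ of density at least
$1/n_0$. After normalization it is $\varepsilon$-stationary, so $\pred(h)=0$.

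Draw two independent uniform points of $\{1,3\}^m$. Write them as $x^0\pm s$,
where $s\in\{\pm1\}^I$ is supported on the set $I$ on which they differ. Both lie
in $X$ with probability at least $n_0^{-2}=2e^{-D}$. By Hoeffding's inequality,
$\Pr(|I|<m/4)\le e^{-m/8}\le e^{-D}$. Given $x^0$, the vector $s$ is uniform. We
can therefore fix $x^0$ such that $|I|\ge m/4$ and
\[
Y=\{s\in\{\pm1\}^I:x^0+s\in X,\ x^0-s\in X\}
\]
has density at least $e^{-D}$.

By averaging, $h$ is $\tau$-stationary for $S_{x^0}$. The matrix
$M=\nabla^2S_{x^0}(h)+2\tau I_d$ is thus positive definite. Define linear maps on
$\R^I$ by
\begin{align*}
g(y)&=\tau^{-1}\sum_iy_i\nabla\ell(h,i),\\
B(y)&=M^{-1/2}\Bigl(\sum_iy_i\nabla^2\ell(h,i)\Bigr)M^{-1/2}.
\end{align*}
For $s\in Y$, we have $\|g(s)\|\le1$ and $-I_d\preceq B(s)\preceq I_d$. In
particular, $\|B(s)\|_F^2\le d$.

\emph{Step 2: a label that the derivatives barely see.}
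Let $s$ be uniform on $Y$. For $j\in I$, put
\[
\mu_j=\E[s_j\mid s_i,\ i<j],\quad \xi_j=s_j-\mu_j,\quad y^j=\E[\xi_js].
\]
The chain rule for relative entropy and Pinsker's inequality give
$\sum_j\E\mu_j^2\le2D$. The variables $\xi_j$ are orthogonal, and
$y^j_j=\E\xi_j^2=1-\E\mu_j^2\le1$. By Bessel's inequality, every linear map
$\Phi$ into a Euclidean space satisfies
\[
\sum_j\|\Phi y^j\|^2\le\E\|\Phi s\|^2.
\]
Taking $\Phi$ to be the identity gives
\[
\sum_j\|y^j-e_j\|^2\le2|I|-2\sum_jy^j_j\le4D.
\]
Taking $\Phi=g$ and $\Phi=B$ gives the bounds $1$ and $d$. Hence some $j\in I$
satisfies
\begin{align*}
&\|y^j-e_j\|^2+\|g(y^j)\|^2+\|B(y^j)\|_F^2\\
&\qquad\le\frac{4(4D+d+1)}{m}\le\frac1{144}.
\end{align*}

\emph{Step 3: making that label dominant.}
Let $x'=x^0+12y^j$. Since $x^0_i=2$ on $I$, we have $x'_j\in[13,15]$, and all
other coordinates lie in $[1,3]$. The total weight is between $m+18$ and $3m+18$,
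and $13/(3m+18)\ge p$. The normalized weights thus lie in $\W_p$ and have clean
class $j$.

On the other hand, $\|g(12y^j)\|\le1$ and $B(12y^j)\succeq-I_d$. So $h$ is
$2\tau$-stationary for $S_{x'}$. After normalization it is
$\varepsilon$-stationary. This contradicts $\pred(h)=0$. \qed

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:ce}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s=\lceil2/p\rceil$. For some $d=O(s\log K)$, the following objects
exist~\cite[Chs.~9 and 13]{fr}. There are unit vectors $v_i\in\R^d$ such that any
$s+1$ or fewer have a Gram matrix within $0.01$ of the identity in operator norm.
There are also sets $N_i\subset[d]$ of a common size $k\ge1$ with
$|\bigcup_{i\in S}N_i|\ge0.8k|S|$ whenever $|S|\le s$. When $s+1>K/2$, coordinate
vectors and singletons with $d=K$ will do. Fix $w\in\W_p$ and let $t=t(w)$.

(1) Write $v=v_t$ and $\sum_iw_iv_iv_i^T=w_t(vv^T+E)$. The numbers $2w_i/w_t$,
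$i\ne t$, lie in $[0,1]$ and have sum at most $s$. Hence $E$ is a convex
combination of matrices $\frac12\sum_{i\in S}v_iv_i^T$ with $|S|\le s$ and
$t\notin S$. It follows that $0\preceq E\preceq0.505I$ and $\|Ev\|\le0.01$.

Let $h$ be $\varepsilon$-stationary. Write $h=\sqrt{w_tr}\,u$, where $r\ge0$ and
$\|u\|=1$, and put $c=\langle u,v\rangle$. The Hessian is
$w_t(rI+2ruu^T-vv^T-E)$. Testing it against $v$ gives
\begin{equation}\label{eq:hess}
r(1+2c^2)\ge0.99.
\end{equation}
In particular, $r\ge0.33$. The gradient is $w_t^{3/2}\sqrt r\,(ru-cv-Eu)$, so
\begin{equation}\label{eq:grad}
\|ru-cv-Eu\|\le0.02.
\end{equation}
Pairing \eqref{eq:grad} with $u$ gives $r\le c^2+0.525$. Together with
\eqref{eq:hess}, this forces $|c|\ge0.4$. Pairing with $v$ gives
$|(r-1)c|\le0.03$, so $r\ge0.925$. Pairing with $u_\perp=u-cv$ gives
$(r-0.505)\|u_\perp\|\le0.03$, so $\|u_\perp\|\le0.08$. Hence $|c|>0.99$, while
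$|\langle v_i,u\rangle|\le0.09$ for $i\ne t$. Thus $\pred(h)=t$.

Every stationary point has norm at most $1$. The value of $\Lambda$ follows by
differentiating the loss on the ball of radius $2$.

(2) Let $h$ be the minimizer, and put $z_i=\min_{b\in N_i}h_b$. The optimality
condition is $h=\sum_iw_i\pi_i$, where $\pi_i$ is a probability vector supported
on $\{b\in N_i:h_b=z_i\}$. Hence $z_t\ge w_t/k$.

Let $S=\{i:z_i\ge w_t/k\}$ and $U=\bigcup_{i\in S}N_i$. Every $b\in U$ has
$h_b\ge w_t/k$. So $\pi_i$ gives positive mass to $U$ only if $i\in S$.
Therefore
\[
0.8\,w_t\min\{|S|,s\}\le\sum_{b\in U}h_b\le\sum_{i\in S}w_i.
\]
If $|S|\ge s$, the left side exceeds $1$, which is impossible. Otherwise
$0.8|S|\le(|S|+1)/2$, so $S=\{t\}$ and $\pred(h)=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Let $m=\min\{K,\lfloor p^{-2}\rfloor\}$, and suppose that $d+1\le m/200$. The
subspace
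\[
\Bigl\{y\in\R^m:\sum_iy_i=0,\ \sum_iy_iv_i=0\Bigr\}
\]
has codimension at most $d+1$. Let $\Pi$ be the orthogonal projection onto its
orthogonal complement. Since $\sum_i\|\Pi e_i\|^2\le m/200$, two indices
$t\ne j$ satisfy $\|\Pi e_t\|,\|\Pi e_j\|\le0.1$.

Put $y=(I-\Pi)(e_t-e_j)$. Then $y_t\ge0.8$, $y_j\le-0.8$, and all other entries
have absolute value at most $0.2$. The positive and negative parts of $y$ have
the same mass $\mu\le1+\sqrt m/10$, and $0.8/\mu\ge p$. So $y_+/\mu$ and
$y_-/\mu$ lie in $\W_p$, with clean classes $t$ and $j$. Their risks differ by a
constant and thus have the same minimizers, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:three}}
\emph{Construction.}
In the stated dimension, there are points $a_1,\dots,a_K$ whose connecting
segments meet only at common endpoints. For $K\le4$ this is clear. For $K\ge5$,
take $a_i=(i,i^2,i^3)$. Let $G$ be the union of the segments. Define
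$u:G\to\Delta_K$ by $u(a_i)=e_i$ and linear interpolation. This map is Lipschitz,
so it extends to an $L$-Lipschitz map $u:\R^d\to\Delta_K$ for some $L$. Put
\[
\ell(h,y)=1-u_y(h)+(L+1)\operatorname{dist}(h,G),
\]
and let $\pred(h)=\arg\max_iu_i(h)$.

Fix $w\in\W$. From any $h$, move straight to a nearest point of $G$, then along a
segment to its better endpoint, and then to $a_{t(w)}$. The risk never increases
along this path. So all sublevel sets are connected. The only global minimizer is
$a_{t(w)}$, which predicts $t(w)$.

\emph{Lower bound.}
Let $\ell$ be coercive and barrier-free on $\W$. For $w\in\Delta_K$, let $X(w)$
be the compact set of minimizers of $R_w$. We first show that $X(w)$ is
connected, even if $w\notin\W$. Otherwise, some bounded open set $U$ contains a
nonempty proper part of $X(w)$, and $R_w$ exceeds its minimum on $\partial U$.
For a nearby $w'\in\W$, some sublevel set of $R_{w'}$ then contains $X(w)$ and
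misses $\partial U$. This sublevel set is disconnected, a contradiction.

Fix $b\in\Delta_K$ with distinct entries, and let $w^i=\frac34e_i+\frac14b$. Let
$C_{ij}$ be the union of the sets $X(w)$ over the segment $[w^i,w^j]$. The graph
of $X$ over this segment is compact and has connected fibers. Hence $C_{ij}$ is
compact and connected.

We claim that $C_{ij}\cap C_{kl}=\emptyset$ whenever $i\ne j$ and
$\{i,j\}\cap\{k,l\}=\emptyset$. The case $k=l$ is allowed. Suppose that
$h\in X(w)\cap X(w')$, with $w\in[w^i,w^j]$ and $w'\in[w^k,w^l]$. Then $h$ also
minimizes the risk for every mixture of $w$ and $w'$. The largest entries of $w$
have indices in $\{i,j\}$, and $w'_i\ne w'_j$. Proper mixtures close to $w$
therefore lie in $\W$ and have their clean class in $\{i,j\}$. In the same way,
those close to $w'$ have their clean class in $\{k,l\}$. This contradicts
tolerance and proves the claim.

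Choose $h_i\in X(w^i)$. If $d=1$ and $K\ge3$, one of three such points lies
between the other two, say $h_k$ between $h_i$ and $h_j$. Then
$h_k\in C_{ij}\cap C_{kk}$, contrary to the claim.

If $d=2$ and $K\ge5$, enlarge the sets $C_{ij}$ to connected open sets, keeping
disjoint pairs disjoint. Join $h_i$ to $h_j$ by a path in the enlarged $C_{ij}$.
This maps the complete graph on five vertices continuously to the plane, so that
edges without a common vertex have disjoint images. The van Kampen--Flores
theorem~\cite[Ch.~5]{matousek} states that no such map exists. Finally, $d=0$ is
impossible for $K\ge2$. \qed

\end{document}
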